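\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Vol}{\operatorname{Vol}}

\begin{document}

\title{A One-Path Proof of the Greedy Guarantee for Online Signed Sampling of Graph Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The direction of a bandlimited graph signal can be estimated from signs observed one at a time on vertices and edges. Liu, Feng, Ji and Hu showed that always cutting the feasible region as evenly as possible earns at least $1-1/e$ of the optimal expected reduction in volume. Their proof, like earlier proofs of this guarantee in active learning, goes through adaptive submodularity. In this paper, we give a short direct proof. For each region reached by the greedy policy, we follow a single path in the optimal decision tree, the path of majority signs, and ignore the rest of the tree. A union bound on this path and a difference of two squares give the full constant. The proof covers every budget and every adaptive competitor, and it uses no outside result.
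\end{abstract}

\begin{IEEEkeywords}
Graph signal processing, sign information, online sampling, generalized binary search.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{ampling} theory on graphs usually assumes that a sample returns a real number \cite{tanaka}. In a rating system, however, one may learn only whether an item is liked, or which of two related items is preferred. These answers are the signs of a graph signal on a vertex and on an edge. For a bandlimited signal, each sign confines the frequency coefficients to a half-space, and the aim of sampling is to make the intersection of these half-spaces small.

Liu \textit{et al}.\ \cite{liu} studied the online policy that always takes the sample cutting this region most evenly. Their main theorem \cite[Theorem~1]{liu} states that its expected reduction in volume is at least $1-1/e$ times the best possible with the same number of samples. They verify that the objective is adaptive monotone and adaptive submodular, and then invoke a theorem of Golovin and Krause \cite{gk}. The comparison with the optimal policy takes place inside that theorem, which accounts for the gain at every node of the optimal decision tree.

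Our contribution is a proof that needs neither the verification nor the general theorem. Suppose that no sample cuts more than volume $m$ off a region. If a competitor with $T$ samples is always given the majority sign, it cuts off at most $Tm$, so one of its leaves contains all the rest. We show that this one leaf is enough to obtain the constant $1-1/e$.

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:model} and~\ref{sec:problem} recall the model and the sampling problem. Section~\ref{sec:analysis} states the results and compares the proofs, and Section~\ref{sec:conclusion} concludes. The two appendices contain the entire proof of the main theorem. Table~\ref{tab:notation} collects the symbols.

\begin{table}[htbp]
\centering
\caption{NOTATIONS}
\label{tab:notation}
\begin{tabular}{ll}
\hline
Notation & Description\\
\hline
$\hat{\mathcal J}_t$ & the feasible region after $t$ samples\\
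$C_a^{+},C_a^{-}$ & the parts into which sample $a$ cuts a set $C$\\
$v_C$ & the volume of $C$\\
$m_C$ & the smaller volume in a most even cut of $C$\\
$\pi,\ \pi^*$ & an arbitrary policy, the greedy policy\\
$Q(\pi)$ & the expected final volume under $\pi$\\
$\Phi(\pi)$ & the expected reduction in volume under $\pi$\\
\hline
\end{tabular}
\end{table}

\section{Related Works}
\label{sec:related}

\subsection{Greedy Sampling with a Fixed Budget}
In active learning, the feasible region is called the version space, and cutting it evenly is called generalized binary search. Tong and Koller proposed this rule for half-spaces \cite{tk}. Golovin and Krause proved that the reduction in version space mass is adaptive submodular, which yields the factor $1-1/e$ \cite{gk}. Cuong \textit{et al}.\ obtained this factor for the same objective under the name of policy Gibbs error \cite[Theorem~4]{cuong13}, and Gonen \textit{et al}.\ applied the bound of \cite{gk} to volumes in the unit ball \cite{gonen}. Esfandiari \textit{et al}.\ gave another analysis of adaptive greedy policies, which also sums over the nodes of the competing tree \cite{ekm}. All of these arguments rest on adaptive submodularity. The recursion that produces $1-1/e$, in \cite{gk} and here, is due to Nemhauser, Wolsey and Fisher \cite{nwf}.

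\subsection{Majority Paths in Decision Trees}
A second line of work bounds the expected number of queries needed to identify one of finitely many hypotheses \cite{kpb,dasgupta,llm,zn}. Following the heavier answer down a tree is a standard device there, and sums of squared masses appear in Dasgupta's analysis as collision probabilities \cite{dasgupta}.

The closest argument to ours is that of Zhuo and Nagarajan \cite{zn}. They attach to each greedy state a path of heavy answers in the optimal tree, apply a union bound along it, and add over the disjoint states, obtaining a logarithmic approximation of the identification cost. We borrow this device and claim no novelty for Lemma~\ref{lem:path}. What we add is the estimate (\ref{eq:sandwich})--(\ref{eq:chain}), which shows that the device reaches the full constant in the fixed-budget problem.

\section{Signed Samples of a Graph Signal}
\label{sec:model}

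\subsection{System Model}
We work in the model of \cite{liu}. A bandlimited signal on a graph with vertices $\mathcal V$ and edges $\mathcal E$ has the form $\boldsymbol x=\boldsymbol U_B\boldsymbol h$, where $\boldsymbol U_B$ is a known matrix with $B$ orthonormal columns and $\boldsymbol h\in\mathbb R^B$ is unknown. Sampling a vertex $p$ reveals the sign of $x_p$, and sampling an edge $(p,q)$ reveals the sign of $x_p-x_q$. Thus each sample $a\in\mathcal V\cup\mathcal E$ reveals the sign of a known linear form $\boldsymbol\psi_a^\top\boldsymbol U_B\boldsymbol h$.

\subsection{Feasible Region}
The initial region $\hat{\mathcal J}_0$ is the unit ball of $\mathbb R^B$, intersected with the constraints from any samples used for initialization. We measure volume in the linear span of $\hat{\mathcal J}_0$ and scale it so that $\Vol(\hat{\mathcal J}_0)=1$. The region $\hat{\mathcal J}_t$ consists of the points of $\hat{\mathcal J}_0$ that agree with the next $t$ observations.

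A sample $a$ cuts a set $C\subseteq\hat{\mathcal J}_0$ into
\[
C_a^+=\{\boldsymbol w\in C\mid \boldsymbol\psi_a^\top\boldsymbol U_B\boldsymbol w\ge0\},\qquad C_a^-=C\setminus C_a^+ .
\]
Here the sign $0$ is recorded as $+$. Nothing is lost, because a linear form either vanishes only on a null subset of $\hat{\mathcal J}_0$, or vanishes on all of it and carries no information. The volumes of the two parts add up to $\Vol(C)$, as is assumed in \cite{liu}.

\section{The Online Sampling Problem}
\label{sec:problem}

\subsection{Policies and Their Rewards}
A \emph{policy} $\pi$ with budget $T$ is a binary tree of depth at most $T$. Each internal node carries a sample and has one child for each sign. The \emph{cell} of a node is the set, possibly empty, of points of $\hat{\mathcal J}_0$ whose signs lead to that node. The leaf cells partition $\hat{\mathcal J}_0$. A sampling set fixed in advance is the special case in which all nodes of the same depth carry the same sample.

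In \cite{liu}, the region $\hat{\mathcal J}_t$ passes to a part $\hat{\mathcal J}_{t+1}$ with probability $\Vol(\hat{\mathcal J}_{t+1})/\Vol(\hat{\mathcal J}_t)$. These ratios telescope, so the final region is distributed as the leaf cell containing a uniform point of $\hat{\mathcal J}_0$. The expected final volume and the objective of \cite{liu} are therefore
\begin{equation}
\label{eq:objective}
Q(\pi)=\sum_{L}\Vol(L)^2,\qquad \Phi(\pi)=1-Q(\pi),
\end{equation}
where $L$ ranges over the leaf cells of $\pi$. The problem is to maximize $\Phi$ for a given budget $T\ge1$, which is at most the number of available samples.

\subsection{The Greedy Policy}
At a node with cell $C$, the \emph{greedy policy} $\pi^*$ takes an unused sample $a$ that minimizes
\begin{equation}
\label{eq:rule}
\big|\Vol(C_a^+)-\Vol(C_a^-)\big|,
\end{equation}
with ties broken arbitrarily. Equivalently, it makes the smaller part as large as possible. Write $v_C=\Vol(C)$ and
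\begin{equation}
\label{eq:m}
m_C=\max_{a\in\mathcal V\cup\mathcal E}\ \min\{\Vol(C_a^+),\Vol(C_a^-)\}\le \frac{v_C}{2}.
\end{equation}
Samples already used contribute $0$ to this maximum. Hence $\pi^*$ cuts $C$ into parts of volumes $m_C$ and $v_C-m_C$.

\section{Analysis}
\label{sec:analysis}

\subsection{Analysis of the Greedy Policy}
Consider first an example with $T=3$, in which the most even cut of $\hat{\mathcal J}_0$ has volumes $0.1$ and $0.9$. A policy that receives the majority sign three times is left with volume at least $0.7$. This leaf alone shows that its reward is at most $1-0.7^2=0.51$. A single greedy sample earns $1-0.1^2-0.9^2=0.18$, which is more than a third of that amount. The proof makes the same comparison in every cell of the greedy tree.

\begin{lemma}
\label{lem:path}
Let $\pi$ be a policy with budget $T$, and let $C$ be a cell of the greedy tree. Then some leaf cell $L$ of $\pi$ satisfies $\Vol(C\cap L)\ge v_C-Tm_C$.
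\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:lemma}.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $\pi^*$ take $T$ samples according to (\ref{eq:rule}). For every policy $\pi$ with budget $T$,
\[
\Phi(\pi^*)\ge\Big(1-\Big(1-\frac1T\Big)^{T}\Big)\Phi(\pi)\ge\Big(1-\frac1e\Big)\Phi(\pi).
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:theorem}.
\end{proof}

Taking $\pi$ optimal gives \cite[Theorem~1]{liu}, whether the optimum is over fixed sampling sets or over adaptive policies. Randomized competitors follow by averaging. The middle expression is the usual finite-budget form of the constant \cite{nwf}. As in \cite{liu}, the theorem concerns the exact rule (\ref{eq:rule}), and not the extreme-vector approximation used there to implement it.

\subsection{Comparison with the Existing Proof}
Written out in full, the proof through \cite{liu} and \cite{gk} has four stages before the closing recursion.
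\begin{enumerate}
\item The conditional expected gain of a sample is shown to be nonnegative, and not to increase as observations are added.
\item Rule (\ref{eq:rule}) is shown to maximize this gain.
\item The competitor is appended to a truncated greedy policy, and adaptive monotonicity shows that the combination is no worse than the competitor.
\item The gain of the appended policy is expanded over all its nodes, weighted by the conditional probabilities of reaching them, and each term is bounded by stages 1 and 2.
\end{enumerate}
Stages 1 and 4 carry the substance of that proof, and both are absent here. We never evaluate the gain of a node of the competing tree, and never compare the gains of one sample under two histories. Their place is taken by one union bound and the line (\ref{eq:chain}). Stage 3 shrinks to the inclusion $C\cap L\subseteq L$, and stage 2 is needed only for $T=1$.

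One might expect that ignoring all leaves but one would weaken the constant. The obvious estimate does weaken it. If a volume $r\le Tm$ is removed from a cell of volume $v$, it gives $v^2-(v-r)^2\le 2Tmv$. This can be twice the required bound $2Tm(v-m)$, and it leads only to $1-e^{-1/2}$. The remedy is to keep the factorization $r(2v-r)$ and to take $r=\min\{v,Tm\}$, which is at least $2m$ when $T\ge2$.

\subsection{Observations with Three Outcomes}
This subsection is not needed for Theorem~\ref{thm:main}. It shows that the same argument works in a case where stage 2 is false.

Replace $\Vol$ by an arbitrary probability measure, so that the sign $0$ (``indifference'') may have positive probability. Policies are now ternary trees, and $\Phi$ is still given by (\ref{eq:objective}). Consider the \emph{least confidence} rule, which minimizes the mass of the largest of the three parts. Cuong \textit{et al}.\ proved a worst-case guarantee for it \cite{cuong14}. The rule need not maximize the expected gain: it prefers the cut $(0.5,0.5,0)$, with gain $0.5$, to the cut $(0.6,0.2,0.2)$, with gain $0.56$.

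\begin{theorem}
For $T\ge2$, the inequalities of Theorem~\ref{thm:main} hold in this setting, with $\pi^*$ the least confidence policy.
\end{theorem}
\begin{proof}
Let $m_C$ be the mass of $C$ outside the largest part of the chosen cut. Every sample leaves mass at most $m_C$ outside its own largest part, so Lemma~\ref{lem:path} and (\ref{eq:leaf}) are unchanged. Let $g_C$ be the amount by which the chosen cut lowers the sum of squares. To recover (\ref{eq:chain}), we need only $r_C(2v_C-r_C)\le Tg_C$.

If $m_C\le v_C/2$, then (\ref{eq:sandwich}) holds and $g_C\ge v_C^2-(v_C-m_C)^2-m_C^2=2m_C(v_C-m_C)$, which suffices. Otherwise every part has mass below $v_C/2$. Then $g_C\ge v_C^2/2$, and $r_C(2v_C-r_C)\le v_C^2\le Tg_C$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We have proved the $1-1/e$ guarantee for online signed sampling directly from the rule that defines the greedy policy. For each greedy cell, one path of the competing tree contains all the information needed. The proof uses no geometry, so it holds for any prior and any finite family of noiseless binary queries. It does not decide whether the convexity of the feasible regions allows a better constant.

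\appendices

\section{Proof of Lemma~\ref{lem:path}}
\label{app:lemma}
Walk down from the root of $\pi$. Answer each sample $a$ with the sign of the larger of $C_a^+$ and $C_a^-$, breaking ties arbitrarily, and let $L$ be the cell of the leaf reached. A point of $C$ lies outside $L$ only if it disagrees with one of these answers. There are at most $T$ answers, and by (\ref{eq:m}) each excludes a part of $C$ of volume at most $m_C$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}
\label{app:theorem}
Cutting a cell of volume $v$ into parts $m$ and $v-m$ lowers the sum of squares in (\ref{eq:objective}) by $2m(v-m)$. This is increasing in $m$ on $[0,v/2]$, so $\pi^*$ is optimal if $T=1$.

Let $T\ge2$, and let $Q_t$ be the expected volume after $t$ greedy samples. Fix $t<T$ and let $C$ range over the greedy cells of depth $t$, so that $Q_t=\sum_Cv_C^2$. Put $r_C=\min\{v_C,Tm_C\}$. Since $v_C\ge2m_C$ and $T\ge2$,
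\begin{equation}
\label{eq:sandwich}
2m_C\le r_C\le Tm_C .
\end{equation}
By Lemma~\ref{lem:path}, each $C$ has a subset of volume at least $v_C-r_C\ge0$ inside a single leaf cell of $\pi$. On that subset, the final volume under $\pi$ is at least $v_C-r_C$. The cells $C$ are disjoint, so
\begin{equation}
\label{eq:leaf}
Q(\pi)\ge\sum_C(v_C-r_C)^2 .
\end{equation}
Using (\ref{eq:leaf}), and then one side of (\ref{eq:sandwich}) for each factor,
\begin{align}
Q_t-Q(\pi)&\le\sum_C r_C\,(2v_C-r_C)\nonumber\\
&\le\sum_C Tm_C\,(2v_C-2m_C)=T\,(Q_t-Q_{t+1}).
\label{eq:chain}
\end{align}
That is, $Q_{t+1}-Q(\pi)\le(1-1/T)\,(Q_t-Q(\pi))$. Iterating from $Q_0=1$ gives
\[
\Phi(\pi)-\Phi(\pi^*)=Q_T-Q(\pi)\le\Big(1-\frac1T\Big)^{T}\Phi(\pi),
\]
and $(1-1/T)^T\le1/e$. \hfill$\square$

\end{document}
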